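\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ps}{\mathbb{P}_{*}}
\newcommand{\Hyp}{\mathrm{Hypergeom}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\qu}{\overline{q}_{\delta}}
\newcommand{\ql}{\underline{q}_{\delta}}

\title{Finite-Corpus Coverage Audits without a Union Bound:\\[4pt]
One Item per Pool Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

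\begin{document}
\maketitle

\begin{abstract}
An audit of a high-recall candidate generator often samples several pools of a
finite corpus, and the usual exact certificate divides its error probability
$\delta$ among them. We ask whether it has to. We first show that the division
cannot simply be dropped: with $S$ pools, the error can then approach
$1-(1-\delta)^S$. We then prove that an allowance of one item per pool replaces
it. For $\delta\le e^{-3/2}\approx0.22$, hypergeometric limits computed at the
full level $\delta$ and moved outwards by one item give a level-$\delta$
certificate for recall, or for any weighted sum of relevant counts, whatever the
number and sizes of the pools. With the same allowance, and for every $\delta$,
the beta-binomial distributions behind these limits may be convolved. This gives
a finite-sample certificate whose margin is asymptotically that of the normal
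approximation, finite-population correction included. No smaller constant
allowance works for either certificate. For the unweighted missed count,
convolution needs no allowance, and a variant for rare misses has a zero-count
bound that does not grow with the number of strata.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A candidate generator decides which items of a corpus are reviewed, and a
relevant item that it excludes is not seen again. Anthony and Salehzadeh
Nobari~\cite{ASN2026} show that such losses can be certified only by labelling
excluded items, and they develop exact certificates for doing so. In a finite
corpus, their basic step is to sample one pool without replacement and invert a
hypergeometric tail.

Many targets involve more than one pool. Recall depends on the relevant counts
of both the included and the excluded pool, and a stratified audit has one count
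for each stratum. In~\cite{ASN2026}, the pools receive error levels that sum to
$\delta$, and their limits are combined by a union bound. This makes all the
limits correct simultaneously, which is more than a statement about a single
number requires. Our question is what must be paid if every pool is given the
whole of $\delta$.

The answer is one item per pool. The unit here is an item of the corpus. An
observed miss, by comparison, stands for about $N/n$ items when $n$ out of $N$
are audited. The allowance is therefore negligible in large pools, although
without it there are corpora on which the union bound is essentially tight.

Section~\ref{sec:setup} sets up the problem and gives the counterexamples.
Section~\ref{sec:merging} proves a theorem on merging independent audits, from
which Section~\ref{sec:certificates} derives the certificates.
Section~\ref{sec:example} contains a numerical example.

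\subsection{Motivating examples}

\paragraph{Two pools: recall in legal review.}
A producing party samples the documents it selected and those it discarded. Let
$M_L$ be the exact $95\%$ lower limit on the number of relevant documents
selected, and $M_U$ the exact $95\%$ upper limit on the number discarded. The
ratio $M_L/(M_L+M_U)$ is not in general a $95\%$ lower bound on recall. We prove
that
\[
\frac{M_L-1}{M_L+M_U},
\]
read as zero when $M_L=0$, always is.

\paragraph{Many pools: stratified screening.}
A systematic-review team divides its excluded records by source database and
score band. Under a union bound, each new stratum contributes its own margin and
also widens the margins of the others. A fine stratification can then make the
certificate many times weaker even though the estimate is no less accurate.

\subsection{Contributions}

Our main results determine the cost of combining pools at the full error level.
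\begin{enumerate}[leftmargin=2em]
\item \textbf{Failure without an allowance:} Neither full-level hypergeometric
limits nor their confidence distributions can in general be combined as they
stand (Proposition~\ref{prop:failure}).
\item \textbf{Validity with one item:} Both combinations become valid when each
pool is moved by one item, for all pool sizes, sample sizes and real weights
(Theorems~\ref{thm:weighted} and~\ref{thm:full}), and hence for recall
(Corollary~\ref{cor:recall}).
\item \textbf{Optimality:} The constant one cannot be reduced
(Proposition~\ref{prop:sharp}), and the convolution certificate is
asymptotically exact (Proposition~\ref{prop:asymptotic}).
\end{enumerate}
Two further results concern the total missed count.
\begin{enumerate}[leftmargin=2em,resume]
\item A convolution certificate with no allowance (Theorem~\ref{thm:count}).
\item A certificate for rare misses, whose value after a zero count depends only
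on $\delta$ and the smallest sampling fraction (Theorem~\ref{thm:rare}).
\end{enumerate}

\subsection{Relation to existing work}

Exact inference for a stratified finite population has followed two routes.
Wright~\cite{Wright1991} adds per-stratum limits after a multiplicity
adjustment, as does~\cite{ASN2026}. Wendell and Schmee~\cite{WS1996}, and later
work on election audits~\cite{Ottoboni2018}, maximise a $p$-value over the ways
in which a hypothesised total could be shared among the strata. Our certificates
need neither the adjustment nor the maximisation. In recall estimation,
Webber~\cite{Webber2013} combines beta-binomial posteriors from the two pools,
aiming at correct average coverage. Corollary~\ref{cor:recall} is a procedure of
this kind with guaranteed coverage.

The idea of combining one-sided confidence distributions is the \emph{melding} of
Fay, Proschan and Brittain~\cite{FPB2015}, who conjectured that it preserves
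validity. Fay, Mateja and Grieco~\cite{FMG2026} note that the conjecture fails in
general, and review numerical support for it in the two-sample binomial problem.
Taraldsen~\cite{Taraldsen2026} proves validity for normal means. A finite corpus
differs from these models because its parameters are integers. Melding is invalid
for recall in this setting, and our results identify the correction it needs.

The closest work in method is the proof of Gaffke's conjecture by Vlassis and
Thomas~\cite{VT2026}. We take from them the plan of dominating a product law by
laws carried on increasing chains, and of controlling the chains through
log-concavity. Their argument concerns independent observations and uses
identities for exponential weights. Theorem~\ref{thm:merge} merges whole audits
and uses only likelihood-ratio inequalities, which we obtain for hypergeometric
samples by locating the roots of a polynomial. See~\cite{Spacings2026} for work
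on finite-population means that also starts from Gaffke's construction.

\section{Problem setup}
\label{sec:setup}

\subsection{Finite-corpus model}

A candidate generator $g$ and the relevance labels of a finite corpus are fixed.
We consider disjoint pools $s=1,\ldots,S$, each lying wholly inside or wholly
outside the candidate set. Pool $s$ has known size $N_s$ and contains an unknown
number $M_s$ of relevant items. The general target is
\[
\theta=\sum_{s=1}^S w_sM_s
\]
for non-zero real weights $w_s$. Pools of weight zero are left out. When the
pools partition the excluded items and every weight is one, $\theta$ is the
\emph{missed count}. When they partition the corpus, with non-empty index sets
$\mathcal I$ and $\mathcal E$ for the included and excluded pools,
\[
\mathrm{Recall}(g)=\frac{\sum_{s\in\mathcal I}M_s}{\sum_{s}M_s}.
\]
Statements about recall assume that the denominator is positive.

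\subsection{Audit model}

The audit draws $n_s$ items uniformly without replacement from pool $s$, where
$1\le n_s\le N_s$, independently across pools. It observes the relevant counts
$K_s\sim\Hyp(N_s,M_s,n_s)$. Write $\bK=(K_1,\ldots,K_S)$.

\begin{assumption}[Pre-Specified Noiseless Audit]
The generator, the pools, the sample sizes, the target, the level
$\delta\in(0,1)$ and the choice of certificate are settled before any audit label
is read. Audit labels are correct.
\end{assumption}

For a pool of size $N$, a sample of size $n$ and a count $k$, define
\emph{confidence variables} $V^-(k)$ and $V^+(k)$ on $\{0,\ldots,N\}$ by
\[
\PP\{V^-(k)\le m\}=\PP\{\Hyp(N,m,n)\ge k\},\qquad
\PP\{V^+(k)\ge m\}=\PP\{\Hyp(N,m,n)\le k\}.
\]
Thus $V^-(0)=0$ and $V^+(n)=N$. For $k\ge1$, $V^-(k)$ is distributed as the $k$th
smallest element of a uniform $n$-subset of $\{1,\ldots,N\}$. Ranking $N$
independent uniform variables shows that, in the non-degenerate cases,
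\begin{equation}
\label{eq:betabin}
V^\pm(k)\sim k+\mathrm{Bin}(N-n,B^\pm),\quad
B^-\sim\mathrm{Beta}(k,n-k+1),\quad B^+\sim\mathrm{Beta}(k+1,n-k).
\end{equation}

We write $V_s^\pm$ for these variables in pool $s$ at the observed count $K_s$.
They are taken independently across pools, and $\Ps$ denotes probability over
such auxiliary variables with $\bK$ held fixed. Set
\[
\qu(V):=\sup\{t:\Ps(V\ge t)\ge\delta\},\qquad
\ql(V):=\inf\{t:\Ps(V\le t)\ge\delta\}.
\]
Then $M_{U,s}:=\qu(V_s^+)$ and $M_{L,s}:=\ql(V_s^-)$ are the usual hypergeometric
limits, each at the full level $\delta$.

\begin{remark}[Complementation]
\label{rem:complement}
Exchanging relevant and irrelevant items in a pool replaces $(M,K)$ by
$(N-M,n-K)$, and $N-V^+(k)$ has the law of $V^-(n-k)$. This reverses the sign of
the pool's weight, and changes $\theta$ and each bound in
Theorems~\ref{thm:count}, \ref{thm:weighted} and~\ref{thm:full} by the same
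constant. In proving those theorems we may therefore assume that all weights are
negative.
\end{remark}

\subsection{Why the split cannot simply be dropped}

There are two obvious ways to avoid dividing $\delta$, and both fail.

\begin{proposition}[Uncorrected combinations are invalid]
\label{prop:failure}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $S$ and $\delta$, the probability that
$\sum_sM_s>\sum_sM_{U,s}$ can be arbitrarily close to $1-(1-\delta)^S$.
\item There is a corpus of $26$ items, with included pool $1$ and excluded pool
$2$, on which $\ql\big(V_1^-/(V_1^-+V_2^+)\big)$ exceeds $\mathrm{Recall}(g)$
with probability greater than $0.06$ at $\delta=0.05$. Here $0/0$ is read as $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Give every pool $N$ items, $M$ of them relevant, where $(M+1)/N<\delta$, and
sample $N-1$ items from each. For $k\le M$,
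\[
\PP\{\Hyp(N,k+1,N-1)\le k\}=(k+1)/N<\delta,
\]
so $M_{U,s}=K_s$. The bound fails whenever some unsampled item is relevant. This
has probability $1-(1-M/N)^S$, and $M/N$ can be arbitrarily close to $\delta$.

(ii) Take $(N_1,M_1,n_1)=(20,3,2)$ and $(N_2,M_2,n_2)=(6,1,5)$, so that recall is
$3/4$. The bound fails when $\Ps(V_1^-\le3V_2^+)<0.05=19/380$. If $K_2=0$, then
$V_2^+$ equals $1$ with probability $1/6$ and is otherwise $0$. If also
$K_1\ge1$, the $\Ps$-probability is at most
$\frac16\cdot\frac{108}{380}=\frac{18}{380}$. If $K_2=1$, then $V_2^+$ equals $2$
with probability $1/3$ and is otherwise $1$. If also $K_1=2$, the
$\Ps$-probability is
$\frac23\cdot\frac6{380}+\frac13\cdot\frac{30}{380}=\frac{14}{380}$. The bound
fails in both cases, and their total audit probability is
$\frac16\cdot\frac{108}{380}+\frac56\cdot\frac6{380}=\frac{23}{380}>0.06$.
\end{proof}

\section{Merging independent audits}
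\label{sec:merging}

A single audit is easy to certify because its outcomes are totally ordered. We
show that several audits can be compared with a single, randomly chosen, ordered
one.

\subsection{Ladders}

We treat continuous and integer variables together. The \emph{domain} is either
$\mathbb R$, with Lebesgue measure and $\epsilon=0$, or $\mathbb Z$, with
counting measure and $\epsilon=1$. Densities, integrals and convolutions refer to
that measure. Log-concave functions are understood to have an interval as their
support.

For non-negative functions on the domain, write $u\preceq v$ if
$u(y)v(x)\le u(x)v(y)$ whenever $x<y$. This is the likelihood-ratio order. We use
the following standard facts~\cite{Karlin1968,SS2007}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $u\preceq v$ and $\tilde u\preceq\tilde v$, then
$u\tilde u\preceq v\tilde v$. Translation preserves the order and reflection
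reverses it. If $u\preceq v\preceq w$ and $v\not\equiv0$, then $u\preceq w$.
\item If $u\preceq v$ have finite positive integrals, then
$\int_{x<0}u\big/\int u\ge\int_{x<0}v\big/\int v$.
\item Convolution with a log-concave density preserves log-concavity, and
preserves the order $\preceq$ between bounded functions.
\item A log-concave density on $\mathbb R$ has log-concave distribution and
survival functions.
\end{enumerate}

\begin{definition}[Ladder]
Let $Z_0,\ldots,Z_n$ be random variables on the domain with densities $\phi_k$
and distribution functions $F_k$, and put $f_k:=F_k-F_{k+1}$. They form a
\emph{ladder} if $F_0(0)=1$, every $\phi_k$ is log-concave, and
\begin{equation}
\label{eq:ladder}
\phi_k\preceq\phi_{k+1},\qquad
f_k\preceq\phi_{k+1}(\,\cdot+\epsilon),\qquad 0\le k<n.
\end{equation}
A \emph{count} of the ladder is a variable $K\in\{0,\ldots,n\}$ with
$\PP(K\ge k)=F_k(0)$.
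\end{definition}

The first relation in~\eqref{eq:ladder} implies $f_k\ge0$, so the second relation
and the count are well defined.

Now take independent ladders $(Z_{s,k})_{0\le k\le n_s}$, $s=1,\ldots,S$, on the
same domain, with functions $\phi_{s,k},F_{s,k},f_{s,k}$. For $\bk$ in the box
$\prod_s\{0,\ldots,n_s\}$, set
\[
Z(\bk):=\sum_sZ_{s,k_s},\qquad p(\bk):=\PP\{Z(\bk)\le0\}.
\]
A \emph{path} $\sigma$ runs from $\sigma(0)=\mathbf 0$ to $(n_1,\ldots,n_S)$,
increasing one coordinate by one at each step. The sequence $(Z(\sigma(j)))_j$ is
again a ladder. Indeed, at a step in coordinate $s$, the functions
in~\eqref{eq:ladder} are those of ladder $s$ convolved with the density of the
other summands, and (F3) applies. Let $J_\sigma$ be a count of this ladder, so
that
\begin{equation}
\label{eq:pathcount}
\PP(J_\sigma\ge j)=p(\sigma(j)).
\end{equation}
An \emph{up-set} is a subset of the box that is closed under increasing any
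coordinate.

\subsection{The merging theorem}

\begin{theorem}[Merging]
\label{thm:merge}
Let $\bK$ consist of independent counts of the $S$ ladders. There is a random
path $\sigma$ such that, with $J_\sigma$ drawn according to~\eqref{eq:pathcount}
given $\sigma$,
\[
\PP(\bK\in R)\le\PP\{\sigma(J_\sigma)\in R\}\qquad\text{for every up-set }R.
\]
\end{theorem}

\begin{proof}
The case $S=1$ is immediate. The main case is $S=2$.

\textbf{One-step inequalities.}
Define
\begin{align*}
A(a,b)&:=\PP(Z_{1,a}+Z_{2,b}\le0,\ Z_{2,b}>0),\\
D(a,b)&:=\PP(Z_{1,a}+Z_{2,b}\le0,\ Z_{1,a}\le0).
\end{align*}
Then $D\le p$ and $(D-A)(a,b)=F_{1,a}(0)F_{2,b}(0)$. For $0\le a<n_1$ and
$0\le b<n_2$, put
\[
u_{ab}(x):=f_{1,a}(x)\,\phi_{2,b+1}(-x),\qquad
v_{ab}(x):=\phi_{1,a+1}(x+\epsilon)\,f_{2,b}(-x-\epsilon).
\]
Conditioning on $Z_{2,b+1}=-x$ in the first line below, and on
$Z_{1,a+1}=x+\epsilon$ in the second, gives
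\begin{align*}
p(a,b+1)-p(a+1,b+1)&=\textstyle\int u_{ab},&
A(a,b+1)-A(a+1,b+1)&=\textstyle\int_{x<0}u_{ab},\\
p(a+1,b)-p(a+1,b+1)&=\textstyle\int v_{ab},&
D(a+1,b)-D(a+1,b+1)&=\textstyle\int_{x<0}v_{ab}.
\end{align*}
If $a'\ge a$ and $b'\le b$, then~\eqref{eq:ladder} and (F1) give
$f_{1,a}\preceq\phi_{1,a'+1}(\,\cdot+\epsilon)$ and
$f_{2,b'}\preceq\phi_{2,b+1}(\,\cdot+\epsilon)$. Evaluating the second relation
at $-x-\epsilon$ reverses it, and multiplying by the first yields
$u_{ab}\preceq v_{a'b'}$. Define
\[
\psi(a,b):=\max\left\{\frac{\int_{x<0}v_{a'b'}}{\int v_{a'b'}}:
a'\ge a,\ b'\le b,\ \textstyle\int v_{a'b'}>0\right\},
\]
with $\max\varnothing=0$. By (F2),
\[
\textstyle\int_{x<0}v_{ab}\le\psi(a,b)\int v_{ab},\qquad
\int_{x<0}u_{ab}\ge\psi(a,b)\int u_{ab}.
\]
Set also $\psi(-1,b)=1$ and $\psi(a,-1)=0$ for $a,b\ge0$. The function $\psi$ is
non-increasing in $a$ and non-decreasing in $b$. Writing $\Delta$ for the change
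in a function along a step, we obtain
\begin{align}
\Delta D&\le\psi(a-1,b)\,\Delta p
&&\text{on a down step }(a,b+1)\to(a,b),\label{eq:down}\\
\Delta A&\le\psi(a,b-1)\,\Delta p
&&\text{on a right step }(a,b)\to(a+1,b).\label{eq:right}
\end{align}
The boundary cases hold because $D(0,b)=p(0,b)$ and $A(a,0)=0$.

\textbf{The random path.}
Let $\psi^+(a,b):=\psi(a-1,b)$ if $b<n_2$, and $\psi^+(a,n_2):=1$. Let
$\psi^-(a,b):=\psi(a,b-1)$ if $a<n_1$, and $\psi^-(n_1,b):=0$. For $t\in[0,1)$,
put
\[
\Gamma_t:=\{z:\psi^-(z)\le t<\psi^+(z)\}.
\]
This set is totally ordered. Otherwise it would contain $(a,b)$ and $(a',b')$
with $a<a'$ and $b>b'$, giving $t\ge\psi(a,b-1)\ge\psi(a'-1,b')>t$. Extend each
of the finitely many sets $\Gamma_t$ to a path $\sigma_t$, and choose $t$
uniformly. This construction does not involve $R$.

\textbf{Summation along the boundary.}
Let $R$ be a non-empty up-set. It meets the rows $b=b_0,\ldots,n_2$, and its
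first point in row $b$ is $(a(b),b)$, where $a(b)$ is non-increasing. Form a walk
$z_0,\ldots,z_L$ in $R$ as follows. Start at $(a(n_2),n_2)$. For
$b=n_2-1,\ldots,b_0$, move right to $(a(b),b+1)$ and then down to $(a(b),b)$.
Finish by moving right to $(n_1,b_0)$. Then
\[
\PP(\bK\in R)=\sum_{b=b_0}^{n_2}F_{1,a(b)}(0)\,\PP(K_2=b)
=(D-A)(z_0)+\sum_{\text{down}}\Delta(D-A).
\]
The increments of $A$ over all steps sum to $A(z_L)-A(z_0)$, so
\[
\PP(\bK\in R)=D(z_0)+\sum_{\text{down}}\Delta D+\sum_{\text{right}}\Delta A-A(z_L).
\]
Let $\psi_l$ be the coefficient in~\eqref{eq:down} or~\eqref{eq:right} for the
step $z_{l-1}\to z_l$, and set $\psi_0=1$ and $\psi_{L+1}=0$. It follows that
\begin{equation}
\label{eq:abel}
\PP(\bK\in R)\le p(z_0)+\sum_{l=1}^L\psi_l\big(p(z_l)-p(z_{l-1})\big)
=\sum_{l=0}^L(\psi_l-\psi_{l+1})\,p(z_l).
\end{equation}
A step into $(a,b)$ has coefficient $\psi(a-1,b)$ or $\psi(a-1,b-1)$. A step out
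of it has coefficient $\psi(a-1,b-1)$ or $\psi(a,b-1)$. Also $\psi^+(z_0)=1$ and
$\psi^-(z_L)=0$. Monotonicity of $\psi$ therefore gives
\[
\psi^+(z_l)\ge\psi_l\ge\psi_{l+1}\ge\psi^-(z_l),\qquad 0\le l\le L.
\]
Thus the intervals $[\psi_{l+1},\psi_l)$ partition $[0,1)$, and for $t$ in the
$l$th interval the path $\sigma_t$ visits $z_l$. From that point it stays in $R$,
so $\PP\{\sigma_t(J_{\sigma_t})\in R\}\ge p(z_l)$ by~\eqref{eq:pathcount}.
Integrating over $t$ and using~\eqref{eq:abel} proves the case $S=2$.

\textbf{Induction.}
For $S>2$, each section of $R$ with $k_3,\ldots,k_S$ fixed is an up-set.
Replacing $(K_1,K_2)$ by $\sigma_t(J_{\sigma_t})$, independently of the other
counts, therefore does not decrease the probability of $R$. Given $t$, the set
$\{(j,k_3,\ldots,k_S):(\sigma_t(j),k_3,\ldots,k_S)\in R\}$ is an up-set for $S-1$
ladders, the first of which is the ladder of $\sigma_t$. Apply the induction
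hypothesis to these. Each of their paths corresponds to a path in the original
box with the same ladder, which completes the proof.
\end{proof}

\begin{corollary}[Merged $p$-value]
\label{cor:pvalue}
For independent counts of $S$ ladders, $\PP\{p(\bK)\le\delta\}\le\delta$.
\end{corollary}

\begin{proof}
The function $p$ is non-increasing in each coordinate, so $R=\{p\le\delta\}$ is
an up-set. If a path first enters $R$ at index $j$, then
$\PP\{\sigma(J_\sigma)\in R\mid\sigma\}=p(\sigma(j))\le\delta$. If it never
enters, this probability is zero. Now apply Theorem~\ref{thm:merge}.
\end{proof}

\section{Multi-pool certification}
\label{sec:certificates}

\subsection{The missed-count certificate}

When the weights are equal, all pools share the integer domain and the confidence
variables can be used directly.

\begin{theorem}[Missed-count certificate]
\label{thm:count}
With probability at least $1-\delta$,
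\[
\sum_sM_s\le\qu\Big(\sum_sV_s^+\Big).
\]
\end{theorem}

\begin{proof}
Consider one pool, and let $\phi_k$ and $f_k$ be the functions associated with
$V^-(0),\ldots,V^-(n)$. The density $\phi_0$ is a point mass at zero. For
$k\ge1$, the density
$\phi_k(m)=\binom{m-1}{k-1}\binom{N-m}{n-k}\big/\binom Nn$ is a product of
log-concave sequences. For $k<n$, we have
$f_k(m)=\binom mk\binom{N-m}{n-k}\big/\binom Nn$ on $k\le m\le N-n+k$. On this
range,
\[
\phi_k(m)=\frac km\,f_k(m)\quad(k\ge1),\qquad
\phi_{k+1}(m+1)=\frac{n-k}{N-m}\,f_k(m),
\]
and outside it all three functions vanish. Hence
$\phi_k\preceq f_k\preceq\phi_{k+1}(\,\cdot+1)\preceq\phi_{k+1}$, where the first
relation is immediate for $k=0$ and the last is log-concavity.

Thus $Z_{s,k}=V_s^-(k)-M_s$ is a ladder on $\mathbb Z$, and $K_s$ is a count of
it by the definition of $V^-$. By Corollary~\ref{cor:pvalue}, with probability at
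least $1-\delta$ we have $\Ps(\sum_sV_s^-\le\sum_sM_s)>\delta$, and so
$\ql(\sum_sV_s^-)\le\sum_sM_s$. Complementation gives the statement.
\end{proof}

\subsection{A continuous hypergeometric ladder}

Unequal weights put the pools on different lattices, and
Proposition~\ref{prop:failure}(ii) shows that this matters. We therefore spread
each atom of $V^-(k)$ over the unit interval below it. Spreading it uniformly
would destroy log-concavity. Instead we use the fact that a hypergeometric tail
is a polynomial in the number of relevant items.

\begin{lemma}[Polynomial interpolation]
\label{lem:interp}
For $1\le n\le N$ there are real random variables
$\widetilde V(0),\ldots,\widetilde V(n)$ with
$\lceil\widetilde V(k)\rceil\sim V^-(k)$ and the following property. For every
$c>0$ and $M\in\{0,\ldots,N\}$, the variables $c(\widetilde V(k)-M)$ form a
ladder on $\mathbb R$ whose count has law $\Hyp(N,M,n)$.
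\end{lemma}

\begin{proof}
Put $d=N-n$, and for real $x$ define the polynomials
\[
h_k(x):=\binom xk\binom{N-x}{n-k}\Big/\binom Nn,\qquad
H_k:=\sum_{j=k}^nh_j.
\]
They have degree at most $n$, and $H_0\equiv1$ by Vandermonde's identity. At
integers $0\le m\le N$, we have $H_k(m)=\PP\{\Hyp(N,m,n)\ge k\}$.

\textbf{Densities.}
Let $1\le k\le n$. Then $H_k=0$ at $0,\ldots,k-1$, and $H_k=1$ at
$d+k,\ldots,N$. By Rolle's theorem, $H_k'$ has roots
\[
\alpha_{k,i}\in(i-1,i)\quad(1\le i\le k-1),\qquad
\beta_{k,j}\in(j,j+1)\quad(d+k\le j\le N-1).
\]
These are $n-1$ distinct roots of a non-zero polynomial of degree at most $n-1$,
so
\[
H_k'(x)=c_k\prod_{i=1}^{k-1}(x-\alpha_{k,i})\prod_{j=d+k}^{N-1}(\beta_{k,j}-x).
\]
Every linear factor is positive on $(k-1,d+k)$, and $H_k$ rises from $0$ to $1$
across this interval. Hence $c_k>0$, and
$\phi_k:=H_k'\mathbf 1_{(k-1,d+k)}$ is a log-concave density. Put
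$\phi_0:=\mathbf 1_{(-1,0)}$, and let $\widetilde V(k)$ have density $\phi_k$.
Its distribution function satisfies $F_k(-1)=0$ and $F_k(m)=H_k(m)$ for
$m=0,\ldots,N$. This gives the claims about the ceiling and the count. It remains
to check~\eqref{eq:ladder}, which is unaffected by translation and positive
scaling.

\textbf{Order relations.}
For $0\le k<n$, the continuous function $f_k$ equals
\[
F_k\ \text{ on }(k-1,k],\qquad
h_k\ \text{ on }[k,d+k],\qquad
1-F_{k+1}\ \text{ on }[d+k,d+k+1).
\]
It is positive on these three intervals, and $f_k,\phi_k,\phi_{k+1}$ all vanish
outside them. The ratio $\phi_{k+1}/f_k$ is zero on the first interval. On the
third it is a hazard rate, which is non-decreasing by (F4). Inside the second it
is a positive multiple of
\[
\frac1{N-x}\prod_{i=1}^{k}\frac{x-\alpha_{k+1,i}}{x-(i-1)}
\prod_{j=d+k+1}^{N-1}\frac{\beta_{k+1,j}-x}{j-x}.
\]
Each factor is positive and increasing, because $\alpha_{k+1,i}>i-1$ and
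$\beta_{k+1,j}>j$. The ratio is continuous on $(k,d+k+1)$, so
$f_k\preceq\phi_{k+1}$.

For $k\ge1$, the ratio $\phi_k/f_k$ is non-increasing on the first interval by
(F4), and zero on the third. Inside the second it is a positive multiple of
\[
\frac1x\prod_{i=1}^{k-1}\frac{x-\alpha_{k,i}}{x-i}
\prod_{j=d+k}^{N-1}\frac{\beta_{k,j}-x}{j+1-x}.
\]
Each factor is positive and decreasing, because $\alpha_{k,i}<i$ and
$\beta_{k,j}<j+1$. The ratio is continuous on $(k-1,d+k)$, so
$\phi_k\preceq f_k$, and (F1) gives $\phi_k\preceq\phi_{k+1}$. Finally,
$\phi_0\preceq\phi_1$ because the support of $\phi_0$ lies to the left of that of
$\phi_1$.
\end{proof}

\subsection{Weighted certificates}

The interpolation moves each confidence variable by less than one item. This is
the source of the allowance.

\begin{theorem}[Convolution certificate]
\label{thm:weighted}
Let
\[
V_w:=\sum_{s:\,w_s>0}w_s(V_s^++1)+\sum_{s:\,w_s<0}w_s(V_s^--1).
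\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have
$\theta<\qu(V_w)$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:complement}, assume that every $w_s<0$. Use the ladders
\begin{equation}
\label{eq:weightedladder}
Z_{s,k}=|w_s|\,\big(\widetilde V_s(k)-M_s\big)
\end{equation}
of Lemma~\ref{lem:interp}, and realise $V_s^-$ as
$\lceil\widetilde V_s(K_s)\rceil$. Since $V_s^--1<\widetilde V_s(K_s)$, we have
$V_w-\theta>-Z(\bK)$. Hence $\Ps(V_w>\theta)\ge p(\bK)$. By
Corollary~\ref{cor:pvalue}, this exceeds $\delta$ with probability at least
$1-\delta$. On that event, the smallest possible value $t$ of $V_w$ above
$\theta$ satisfies $\Ps(V_w\ge t)>\delta$, so $\qu(V_w)\ge t>\theta$.
\end{proof}

For one pool of weight one, the conclusion reads $M_1<M_{U,1}+1$, which is
exactly the ordinary hypergeometric certificate. To obtain a certificate that
uses only the per-pool limits, we need a property of log-concave quantiles. Its
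proof is in Appendix~\ref{app:proofs}.

\begin{lemma}[Adding lower quantiles]
\label{lem:quantile}
Let $\delta\le e^{-3/2}$, and let $Z_1,\ldots,Z_S$ be independent with
log-concave densities on $\mathbb R$. If $\PP(Z_s\le z_s)\le\delta$ for every
$s$, then $\PP(\sum_sZ_s\le\sum_sz_s)\le\delta$.
\end{lemma}

\begin{theorem}[Full-level certificate]
\label{thm:full}
If $\delta\le e^{-3/2}$, then, with probability at least $1-\delta$,
\[
\theta<\sum_{s:\,w_s>0}w_s(M_{U,s}+1)+\sum_{s:\,w_s<0}w_s(M_{L,s}-1).
\]
\end{theorem}

\begin{proof}
Assume again that every $w_s<0$, and use the ladders~\eqref{eq:weightedladder}.
Put $z_s:=|w_s|(M_{L,s}-1-M_s)$. Since $M_{L,s}-1$ is an integer,
\[
\Ps(Z_{s,K_s}\le z_s)=\Ps(V_s^-\le M_{L,s}-1)<\delta.
\]
If the certificate fails, then $\sum_sz_s\ge0$, and Lemma~\ref{lem:quantile}
gives $p(\bK)\le\Ps\{Z(\bK)\le\sum_sz_s\}\le\delta$. By
Corollary~\ref{cor:pvalue}, this has probability at most $\delta$.
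\end{proof}

\begin{remark}[Scope of the guarantee]
Both proofs work on the event $p(\bK)>\delta$. For $\delta\le e^{-3/2}$, the
better of the two bounds may therefore be reported. The guarantee concerns one
pre-specified target. It does not make the per-pool limits valid simultaneously.
\end{remark}

\subsection{Recall certificates}

\begin{corollary}[Multi-pool recall certificate]
\label{cor:recall}
Let $V_{\mathcal I}:=\max\{0,\sum_{s\in\mathcal I}(V_s^--1)\}$ and
$V_{\mathcal E}:=\sum_{s\in\mathcal E}(V_s^++1)$. With probability at least
$1-\delta$,
\[
\mathrm{Recall}(g)\ge
\ql\left(\frac{V_{\mathcal I}}{V_{\mathcal I}+V_{\mathcal E}}\right).
\]
Let $\underline M:=\max\{0,\sum_{s\in\mathcal I}(M_{L,s}-1)\}$ and
$\overline M:=\sum_{s\in\mathcal E}(M_{U,s}+1)$. If $\delta\le e^{-3/2}$, then,
with probability at least $1-\delta$,
\[
\mathrm{Recall}(g)\ge\frac{\underline M}{\underline M+\overline M}.
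\]
\end{corollary}

\begin{proof}
Let $\rho=\mathrm{Recall}(g)$. Give weight $\rho$ to the excluded pools and
$-(1-\rho)$ to the included pools, omitting any of weight zero. These weights are
unknown but not random, and they give $\theta=0$. The inequality $V_w\ge0$
implies $V_{\mathcal I}/(V_{\mathcal I}+V_{\mathcal E})\le\rho$. On the event of
Theorem~\ref{thm:weighted}, $\Ps(V_w\ge0)\ge\delta$, which proves the first
claim. On the event of Theorem~\ref{thm:full},
$\rho\overline M\ge(1-\rho)\underline M$, which proves the second.
\end{proof}

\subsection{The rare-miss certificate}

By~\eqref{eq:betabin}, each $V_s^+$ behaves as though one further relevant item
had been observed in pool $s$. This is costly when there are many strata and few
misses. The next certificate adds only one such observation in total.

Let $G(r)$ denote a geometric variable on $\{1,2,\ldots\}$ with success
probability $r$, with $G(0)=\infty$. Put $r_{s,i}:=(n_s-i)/N_s$ and
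\[
W(\bk):=\sum_s\sum_{i=0}^{k_s-1}G(r_{s,i})+G\Big(\min_sr_{s,k_s}\Big)-1,
\]
where all the geometric variables are independent.

\begin{theorem}[Rare-miss certificate]
\label{thm:rare}
With probability at least $1-\delta$, we have $\sum_sM_s\le\qu(W(\bK))$. If no
relevant item is observed and $r_{\min}:=\min_sn_s/N_s<1$, this bound equals
\[
\left\lfloor\frac{\log\delta}{\log(1-r_{\min})}\right\rfloor.
\]
\end{theorem}

\begin{proof}
Write $M=\sum_sM_s$ and $\tau(\bk):=\PP\{W(\bk)\ge M\}$, with $\tau(\bk)=1$
whenever some $k_s\ge n_s$. The function $\tau$ is non-decreasing in each
coordinate, and the certificate fails only if $\tau(\bK)<\delta$.

\textbf{Comparison with geometric ladders.}
Put $\tilde r_{s,i}=r_{s,i}$ for $i<n_s$, and $\tilde r_{s,i}=1$ otherwise.
Independently for each $s$, run $M_s$ trials, where a trial has success
probability $\tilde r_{s,i}$ after $i$ successes. Let $C_s$ be the number of
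successes. Compare this with revealing, one at a time, whether each relevant item
of pool $s$ was sampled. If $i$ of the first $t$ were, the next is sampled with
probability $(n_s-i)/(N_s-t)\ge r_{s,i}$. Both processes move by at most one at a
time, so common uniform variables couple them with $K_s\ge\min(C_s,n_s)$. It
therefore suffices to show that $\PP\{\tau(\mathbf C)<\delta\}\le\delta$.

Fix an integer $\ell>\max(M,n_1,\ldots,n_S)$. The variables
$Z_{s,k}=\sum_{i<k}G(\tilde r_{s,i})-M_s$, for $0\le k\le\ell$, form a ladder on
$\mathbb Z$ with count $C_s$. Indeed, geometric densities are log-concave and lie
above the point mass at zero in the order $\preceq$, so (F3) gives log-concavity
and the first relation in~\eqref{eq:ladder}. The second holds because
$\phi_{s,k+1}(x+1)=\tilde r_{s,k}f_{s,k}(x)$. Let
$\mathbf C'=\sigma(J_\sigma)$ be given by Theorem~\ref{thm:merge}.

\textbf{Equality in the merging theorem.}
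Let $\Lambda(\bk):=\sum_s\sum_{i<k_s}1/\tilde r_{s,i}$. Each trial increases
$\Lambda$ by one in conditional expectation, so $\mathbb E\Lambda(\mathbf C)=M$.
Given $\sigma$, the count $J_\sigma$ is distributed as the number of successes in
$M$ trials whose success probabilities follow the path. Hence
$\mathbb E\Lambda(\mathbf C')=M$ as well. Theorem~\ref{thm:merge} orders the
expectations of all non-decreasing functions. For an up-set $R$, the function
$\Lambda-\mathbf 1_R$ is non-decreasing, since every increment of $\Lambda$ is at
least one. Consequently $\PP(\mathbf C'\in R)\le\PP(\mathbf C\in R)$. Taking
$R=\{\tau\ge\delta\}$ gives
\[
\PP\{\tau(\mathbf C)<\delta\}\le\PP\{\tau(\mathbf C')<\delta\}.
\]

\textbf{A single path.}
Fix $\sigma$, and let $j$ be the last index with $\tau(\sigma(j))<\delta$. If
there is none, the path contributes nothing. Write $\bk=\sigma(j)$. Then every
$k_s<n_s$, and the next step of the path has success probability at least
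$\min_sr_{s,k_s}$. Therefore
\[
\PP(J_\sigma\le j)=\PP\{Z(\sigma(j+1))\ge1\}\le\PP\{W(\bk)\ge M\}<\delta.
\]
Averaging over $\sigma$ proves validity. The zero-count formula follows from
$\PP\{W(\mathbf 0)\ge m\}=(1-r_{\min})^m$.
\end{proof}

\subsection{Optimality of the certificates}

\begin{proposition}[One item is necessary]
\label{prop:sharp}
Let $0\le c<1$. If the allowances $\pm1$ are replaced by $\pm c$, then
Theorems~\ref{thm:weighted} and~\ref{thm:full} are both false, even with two
pools and non-strict conclusions.
\end{proposition}

\begin{proof}
Choose an integer $T$ with $(1+c)(T+1)<2T$. Take $w_1=-T$, $w_2=-1$, $N_1=20$,
$N_2=40T$, and $M_s=n_s=1$. The event $\bK\ne\mathbf 0$ has probability
$\frac1{20}+\frac{19}{800T}$. Choose $\delta$ strictly between $1/20$ and this
number. We show that both modified certificates fail on that event.

If $K_s=1$, then $V_s^-$ is uniform on $\{1,\ldots,N_s\}$. The modified
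inequality $V_w\ge\theta$ reads $TV_1^-+V_2^-\le(1+c)(T+1)$. It forces
$V_1^-\le1$ and $V_2^-<2T$, so its $\Ps$-probability is at most $1/20<\delta$
when $\bK\ne\mathbf 0$. Thus $\qu(V_w)<\theta$. Similarly, $K_1=1$ gives
$M_{L,1}\ge2$, and $K_2=1$ gives $M_{L,2}>2T$. In either case
$TM_{L,1}+M_{L,2}>(1+c)(T+1)$, and the modified full-level bound is below
$\theta$.
\end{proof}

For large audits, the convolution certificate loses nothing to first order
against the normal approximation. Let $\widehat\theta:=\sum_sw_sN_sK_s/n_s$, and
let $z_\delta$ be the upper $\delta$-quantile of the standard normal law.

\begin{proposition}[Asymptotic exactness]
\label{prop:asymptotic}
Fix $S$, the weights and $\delta$. Suppose that $n_s\to\infty$,
$N_s-n_s\to\infty$ and $M_s/N_s\to\eta_s\in(0,1)$ for every $s$. Put
\[
\nu_s^2:=\frac{N_s(N_s-n_s)}{n_s}\,\eta_s(1-\eta_s),\qquad
\nu^2:=\sum_sw_s^2\nu_s^2.
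\]
Then $(\qu(V_w)-\widehat\theta)/\nu\to z_\delta$ in probability, and the error
probability of Theorem~\ref{thm:weighted} tends to $\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Applied pool by pool, it also shows
that an equal division of $\delta$ has margin asymptotic to
$z_{\delta/S}\sum_s|w_s|\nu_s$. For $\delta<1/2$ and equally variable pools, this
is larger by the factor $\sqrt S\,z_{\delta/S}/z_\delta$.

\begin{remark}[The zero-count bound]
Place $m$ relevant items in the pool with the smallest sampling fraction, and
none elsewhere. The audit finds nothing with probability
$\prod_{t<m}(1-n_s/(N_s-t))$, which tends to $(1-r_{\min})^m$ as that pool grows
at a fixed sampling fraction. If this limit exceeds $\delta$, every valid
non-randomised certificate must eventually report at least $m$ after a zero
count. Apart from the tie $(1-r_{\min})^m=\delta$, the zero-count bound of
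Theorem~\ref{thm:rare} is thus the best possible for large pools.
\end{remark}

\section{Worked example: recall and stratification}
\label{sec:example}

We use the corpus from the example in~\cite{ASN2026}, with $30{,}000$ included
and $70{,}000$ excluded items, and take $\delta=0.05$.

\paragraph{Two-pool recall.}
The audit finds $100$ relevant items among $500$ included ones, and none among
$300$ excluded ones. At level $0.025$ per pool, the limits reported
in~\cite{ASN2026} are $4{,}983$ and $853$, which certify recall of $85.3\%$. At
the full level, the upper limit is the largest $m$ with
$\prod_{i=0}^{299}(1-m/(70{,}000-i))\ge0.05$, namely $694$. The lower limit can
only rise. Even ignoring that rise, Corollary~\ref{cor:recall} certifies
\[
\mathrm{Recall}(g)\ge\frac{4{,}982}{4{,}983+694}>0.877
\]
from the same labels and at the same confidence.

\paragraph{Stratified missed count.}
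Now divide the excluded pool into ten strata of $7{,}000$ items, sample $30$ from
each, and suppose that no relevant item is found.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lr}
\hline
Certificate & Certified missed count\\
\hline
Union bound, level $0.005$ per stratum & $11{,}300$\\
Full-level certificate (Theorem~\ref{thm:full}) & $6{,}639$\\
Rare-miss certificate (Theorem~\ref{thm:rare}) & $697$\\
Unstratified audit of $300$ items & $694$\\
\hline
\end{tabular}
\end{center}
Under the union bound, stratification weakens the certificate by a factor of
sixteen. Under Theorem~\ref{thm:rare}, it costs three items. When many misses are
expected, convolution is the appropriate choice: with ten equally variable
strata, its asymptotic margin is about one fifth of the union-bound margin.

\section{Conclusion and future directions}

A finite-corpus certificate for recall, or for a weighted relevant count, does
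not have to divide its error probability among independently sampled pools. The
obstruction is that the unknown counts are integers. Interpolating the
hypergeometric tail removes it at a cost of one item per pool, and no smaller
constant suffices.

\paragraph{Further directions.}
We have not determined the largest $\delta$ for which Theorem~\ref{thm:full}
holds. The restriction enters only through Lemma~\ref{lem:quantile}. It would
also be useful to extend Theorem~\ref{thm:rare} to unequal weights, and hence to
recall with a sampled included pool. Finally, our sample sizes are fixed in
advance. Allowing the labels from one stratum to determine the sample size in
another would require a different argument.

\appendix

\section{Auxiliary proofs}
\label{app:proofs}

\subsection{Proof of the quantile lemma}

The inequality for two exponential variables used below is of the type studied by
Bock, Diaconis, Huffer and Perlman~\cite{BDHP1987}. We include a direct proof.

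\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
By (F3) and induction, it is enough to take $S=2$. Increasing $z_s$ if necessary,
assume that $\PP(Z_s\le z_s)=\delta=e^{-\ell}$, where $\ell\ge3/2$. By (F4), the
logarithm of the distribution function of $Z_s$ has a supporting line at $z_s$.
Its slope $1/c_s$ is positive, because the distribution function later exceeds
$\delta$. Hence, for all $x$,
\[
\PP(Z_s-z_s\le x)\le\min\{1,e^{-\ell+x/c_s}\}=\PP\{c_s(\ell-E_s)\le x\},
\]
where $E_1,E_2$ are independent standard exponential variables. It follows that
\[
\PP(Z_1+Z_2\le z_1+z_2)\le\PP\{aE_1+(1-a)E_2\ge\ell\},\qquad
a=\frac{c_1}{c_1+c_2}.
\]
By symmetry and continuity we may assume that $a>1/2$. With
$\chi(u):=ue^{-\ell/u}$, the last probability equals
\[
\frac{\chi(a)-\chi(1-a)}{2a-1}
=\frac1{a-1/2}\int_0^{a-1/2}\frac{\chi'(\frac12+t)+\chi'(\frac12-t)}2\,dt.
\]
Now $\chi''(u)=\ell^2u^{-3}e^{-\ell/u}$. For $u\ge v>0$ with $u+v=1$,
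\[
\log\frac{\chi''(u)}{\chi''(v)}
=\ell\Big(\frac uv-\frac vu\Big)-3\log\frac uv
\ge(2\ell-3)\log\frac uv\ge0,
\]
using $y-1/y\ge2\log y$ for $y\ge1$. The integrand is therefore non-decreasing in
$t$. Its average is at most the limiting value as $a\to1$, which is
$\chi(1)=\delta$.
\end{proof}

\subsection{Proof of asymptotic exactness}

\begin{proof}[Proof of Proposition~\ref{prop:asymptotic}]
Consider any deterministic sequence of counts with $k_s/n_s\to\eta_s$.
By~\eqref{eq:betabin}, dropping the index $s$,
\[
V^\pm-\frac{Nk}n=(N-n)\Big(B^\pm-\frac kn\Big)
+\Big(\mathrm{Bin}(N-n,B^\pm)-(N-n)B^\pm\Big).
\]
Apply the normal limit for beta variables to the first term, and the binomial
central limit theorem, conditionally on $B^\pm$, to the second. The terms are
asymptotically independent and centred normal, with variances
$(N-n)^2\eta(1-\eta)/n$ and $(N-n)\eta(1-\eta)$. These sum to $\nu_s^2$. The
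pools are independent, and the allowances are negligible because $\nu\to\infty$.
Hence $(V_w-\widehat\theta)/\nu$ converges in law under $\Ps$ to a standard
normal variable, and its upper $\delta$-quantile converges to $z_\delta$. Since
$K_s/n_s\to\eta_s$ in probability, the first claim follows.

The variance of each $K_s$ tends to infinity, so the hypergeometric central limit
theorem shows that $(\widehat\theta-\theta)/\nu$ is asymptotically standard
normal. Slutsky's lemma gives the second claim.
\end{proof}

\end{document}
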